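# Forced Exploration Beats $T^{2/3}$ on Curved Action Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst-case regret of forced exploration in stochastic linear bandits when the least-squares estimate uses every observation. The rate usually attributed to such algorithms is $T^{2/3}$, where $T$ is the horizon. We show that on every smooth, positively curved action set surrounding the origin, a fixed schedule achieves $T^{3/5+o(1)}$. On the ball, no schedule does better than $T^{3/5}$. The gain depends on both curvature and timing. On polytopes surrounding the origin, every schedule has regret $\Omega(T^{2/3})$. The same is true on the ball if all the exploration is done first.

## 1 INTRODUCTION

A learner in a stochastic linear bandit picks one action per step from a set $\mathbb A\subset\mathbb R^d$. It observes a payoff whose mean is $\theta_*^{\mathrm T}a$ for the chosen action $a$, where $\theta_*$ is unknown. Its regret is the payoff lost by not knowing $\theta_*$. Perhaps the simplest strategy is to play at random at prescribed times and greedily at all other times.

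Abbasi-Yadkori, Antos and Szepesvári (2009) and Rusmevichientong and Tsitsiklis (2010) showed that this strategy has regret $O(\sqrt T)$ on curved action sets. Their constants blow up as $\theta_*\to0$, and Remark 2.2 of the first paper puts the uniform rate of such algorithms at $T^{2/3}$. The usual calculation is that $n$ exploration steps cost $n$ and leave a parameter error of $n^{-1/2}$, for a total of $n+T/\sqrt n$.

Both analyses discard the payoffs of the greedy steps. However, the experiments of Abbasi-Yadkori et al. (2009) also include a version, called FEL-U, that keeps them. We ask whether the uniform rate of FEL-U is really $T^{2/3}$. The answer depends on the action set and on when the exploration takes place.

| Action set | Schedule | Worst-case regret |
|---|---|---|
| Any smooth curved set | $t^{3/5}$ explorations by time $t$ | at most $T^{3/5+o(1)}$ |
| Ball | any | $\Omega(T^{3/5})$ |
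| Ball | the original $\sqrt t$ schedule | $T^{5/8+o(1)}$ |
| Ball | all exploration first | $\Omega(T^{2/3})$ |
| Any polytope | any | $\Omega(T^{2/3})$ |

On a curved set, the greedy steps amplify the disturbances caused by the forced steps. On the hardest instances, $n\ge T^{1/3}$ well-spread forced steps yield as much information as $\sqrt{nT}$ would yield without amplification.

Algorithms that adapt their exploration to the data attain $\tilde O(\sqrt T)$ uniformly (Abbasi-Yadkori et al., 2011; Zhang et al., 2025). Our question is what can be had without such adaptation.

The closest work concerns the growth of the design matrix on curved sets. Banerjee et al. (2023) deduce this growth from an assumed regret bound. Abeille et al. (2025) use curvature to analyze randomized exploration, and we borrow their use of the squared support function. Ben Yahmed et al. (2026) prove growth for LinUCB with any positive bonus. The last two papers study algorithms that perturb the greedy choice at every step. Lee and Oh (2025) interleave greedy steps with an adaptive explorer and obtain gap-dependent bounds.

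That greedy estimation can stop learning is classical (Lai and Robbins, 1982; see also Keskin and Zeevi, 2018, and Banihashem et al., 2023). Our lower bounds quantify how long such failures survive continued exploration. We know of no earlier uniform bound below $T^{2/3}$ for FEL-U on these action sets.

Section 2 gives the main results, and Section 3 treats exploring first. The longer proofs are in Appendix A.

## 2 THE PROBLEM AND THE ALGORITHM

Let $d\ge2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|x\|_V^2=x^{\mathrm T}Vx$. The set $\mathbb A$ is compact and convex, lies in the unit ball, and contains a ball of radius $\rho_0>0$ about the origin. Let $h(\theta)=\max_{a\in\mathbb A}\theta^{\mathrm T}a$, and let $a(\theta)$ be an extreme point attaining the maximum.

Action $A_t$ yields the payoff $Y_t=\theta_*^{\mathrm T}A_t+Z_t$. The regret and the worst-case regret are
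$$L(T)=\sum_{t\le T}\big(h(\theta_*)-\theta_*^{\mathrm T}A_t\big),\qquad \mathcal R(T)=\sup_{|\theta_*|\le1}\mathbb E[L(T)].$$

A *schedule* is a deterministic set of exploration steps, and $f_t$ counts those up to time $t$. The *power schedule* with exponent $\alpha\in(0,1)$ explores at step $t$ when $f_{t-1}<c_0t^\alpha$, for a fixed $c_0>0$. The algorithm is shown in Table 1.

> Set $V_0=I$ and $\theta_0=0$. For $t=1,2,\dots$:
>
> 1. In an exploration step, draw $A_t$ from a distribution $P$ on $\mathbb A$, independently of the past. In any other (*greedy*) step, set $A_t=a(\theta_{t-1})$.
> 2. Observe $Y_t$. Set $V_t=V_{t-1}+A_tA_t^{\mathrm T}$ and $\theta_t=V_t^{-1}\sum_{s\le t}Y_sA_s$.

*Table 1: The FEL-U algorithm.*

Put $\Sigma_t=V_t^{-1}$, $\lambda_t=\lambda_{\min}(V_t)$ and $\xi_t=Y_t-\theta_{t-1}^{\mathrm T}A_t$. Then
$$\theta_t=\theta_{t-1}+\xi_t\Sigma_tA_t.\tag{1}$$
Let $\mathcal F_t$ be generated by $A_1,Y_1,\dots,A_t,Y_t,A_{t+1}$, so that $A_t$ and $V_t$ are predictable. The following two assumptions hold throughout, for some $q\in(0,1)$.

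**Assumption A1** If $A\sim P$, then $\Pr(|w^{\mathrm T}A|\ge q)\ge q$ for every unit vector $w$. Such a $q$ exists exactly when $\mathbb E[AA^{\mathrm T}]$ is non-singular.

**Assumption A2** Given $\mathcal F_{t-1}$, the noise $Z_t$ is centered and 1-sub-Gaussian, and $\Pr(|Z_t-y|\ge q\mid\mathcal F_{t-1})\ge q$ for every real $y$.

Constants $c,C>0$ may change from line to line. They never depend on $T$ or $\theta_*$. We do not track their dependence on $d$.

### 2.1 UPPER BOUND

We begin with a heuristic for the ball. Let $r=|\theta_*|$, let $\lambda$ be the smallest eigenvalue of $V_t$, and let $x$ be the component of $\theta_t$ along its eigenvector. By (1), a greedy step multiplies $x$ by about $1+\xi_t/(\lambda r)$, while an exploration step adds about $\xi_t/\lambda$.

Thus $x$ resembles a martingale with variance $(x^2/r^2+f_T/T)/\lambda^2$ per step. This variance divided by $|x|$ is at least $\sqrt{f_T/T}/(r\lambda^2)$. By a local-time estimate, these ratios can sum to only about $\lambda^{-1/2}$ before $\lambda$ doubles. This suggests that $\lambda_T^3$ is at least of order $f_TT/r^2$. We prove a version of this bound for all curved sets.

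**Assumption A3** Away from the origin, $h$ is infinitely differentiable and its Hessian has rank $d-1$. Equivalently, the boundary of $\mathbb A$ is smooth and positively curved.

**Proposition 2.1** *Assume A3 and use the power schedule with exponent $\alpha$. Fix $\varepsilon>0$. Put $r=|\theta_*|\in(0,1]$, $\Delta=T^{1-\alpha}$ and $\mu=\max(\lambda_T,r^{-2})$. For all $T$ above a threshold independent of $\theta_*$, with probability at least $1-1/T$,*
$$T^{1-\varepsilon}\le r^2\mu^2+r\mu^{3/2}\Delta^{1/2}+\mu^{1/2}\Delta.\tag{2}$$

The proof is in Appendix A.1.

**Theorem 2.2** *Assume A3 and use the power schedule with exponent $\alpha$. For every $\varepsilon>0$,*
$$\mathcal R(T)\le C\,T^{\max\{\alpha,\ (3-\alpha)/4,\ 1-\alpha\}+\varepsilon}.$$
*The maximum in the exponent is $3/5$ for $\alpha=3/5$ and $5/8$ for $\alpha=1/2$.*

*Proof.* If a map $G$ is positively homogeneous of degree one and smooth away from $0$, then
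$$|G(\theta+y)-G(\theta)-DG(\theta)y|\le\frac{C|y|^2}{|\theta|+|y|}.\tag{3}$$
This follows from Taylor's formula when $|y|\le|\theta|/2$ and from the Lipschitz property otherwise. At $\theta=0$, any bounded choice of $DG(0)$ will do.

We may assume $r>0$. The loss of a greedy step is $\ell(\theta)=h(\theta_*)-\theta_*^{\mathrm T}a(\theta)\le2r$. Applying (3) to $h$ also gives $\ell(\theta)\le C|\theta-\theta_*|^2/r$. By the confidence bound (F1) of Appendix A.1, with probability $1-1/T$ we therefore have $\ell(\theta_T)\le Cx\log T$, where $x=1/(r\mu)$.

Since $r^2\mu\ge1$, we have $\mu^{1/2}\le1/x$. So (2) gives $T^{1-\varepsilon}\le2\Delta^{1/2}/x^2+\Delta/x$, and hence
$$x\le CT^{\varepsilon}\big(T^{-(1+\alpha)/4}+T^{-\alpha}\big).$$
Apply this at every time $t\le T$, sum, and add $2f_T$ for the exploration steps. The failure events contribute $O(\log T)$. Decreasing $\varepsilon$ absorbs the logarithms. ∎

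### 2.2 LOWER BOUNDS FOR VARIOUS ACTION SETS

In all lower bounds the noise is i.i.d. standard Gaussian. The schedule is arbitrary and may depend on $T$. The constants, and the threshold on $T$, do not depend on the schedule.

#### 2.2.1 The ball

On the ball, the quantity $|x|$ in the heuristic is nearly a nonnegative supermartingale, even though its eigenvector rotates. It can therefore become trapped near zero, and this shows that the heuristic is sharp.

**Theorem 2.3** *Let $\mathbb A$ be the unit ball and let $n=\max(f_T,1)$. For all large $T$,*
$$\mathcal R(T)\ge c\max\{n,\ T^{3/4}n^{-1/4}\}\ge c\,T^{3/5}.$$

**Remark 2.4** On the ball, the exponent in Theorem 2.2 is therefore exact for every $\alpha\ge1/3$. In particular, $3/5$ is the best exponent for the class of sets satisfying A3. We do not prove a matching lower bound for each individual set in that class.

#### 2.2.2 Polytopes

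For a fixed parameter, polytopes are the easiest case considered by Abbasi-Yadkori et al. (2009), because the greedy action is locally constant. The same property prevents amplification.

**Theorem 2.5** *Let $\mathbb A$ be a polytope. For all large $T$, $\mathcal R(T)\ge c\,T^{2/3}$.*

This is tight up to logarithms. Indeed, $\ell(\theta)\le2|\theta-\theta_*|$ on every action set, so facts (F1) and (F4) below give $\tilde O(T^{2/3})$ for $\alpha=2/3$.

## 3 EXPLORING FIRST

When only the exploratory steps carry information, they are best taken as early as possible. Gradina (2026) proves an exact statement of this kind in a scalar model. For FEL-U, the same choice loses a power of $T$.

**Theorem 3.1** *Let $\mathbb A$ be the unit ball, and suppose that the exploration steps are $1,\dots,f_T$. For all large $T$ and every value of $f_T$, $\mathcal R(T)\ge c\,T^{2/3}$.*

For example, a budget of $T^{3/5}$ forced steps gives regret $T^{3/5+o(1)}$ when it is spread out, but $\Omega(T^{2/3})$ when it is spent at the start.

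## A PROOFS

### A.1 Proof of Proposition 2.1

Write $x\lesssim y$ for $x\le C(\log T)^Cy$, and put $\zeta=T^{-2}$. We use four standard facts. For any fixed power of $T$, each can be made to fail with probability at most the reciprocal of that power. In (F2) and (F3), $J$ ranges over all intervals in $[1,T]$.

- **(F1)** $\|\theta_t-\theta_*\|_{V_t}^2\le C\log T$ for all $t\le T$.
- **(F2)** For predictable vectors $v_t$, we have $|\sum_JZ_tv_t|^2\le C(\sum_J|v_t|^2+\zeta^2)\log T$ whenever $\sum_J|v_t|^2\le T$.
- **(F3)** For predictable $b_t\in[0,1]$ and adapted events $E_t$ of conditional probability at least $q$, we have $\sum_Jb_t\le C\sum_Jb_t\mathbf 1_{E_t}+C\log T$.
- **(F4)** $\lambda_{\lceil T/2\rceil}\ge cT^\alpha$.

The first two follow from Theorems 2 and 1 of Abbasi-Yadkori et al. (2011), the latter applied coordinatewise. The third is the martingale Chernoff bound. The fourth is Hoeffding's inequality for the exploration actions.

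We apply these facts to $O(T)$ processes, a bounded number for each possible value of the starting time $s$ below. We work on the event, of probability at least $1-1/T$, where all of them hold. Suppose that (2) fails.

**Step 1: an interval on which the design changes little.** Since $\det V_T\le(1+T)^d$, there is an interval $[s,s']\subset[T/2,T]$ with $s'-s\gtrsim T$ and $\det V_{s'}\le2\det V_s$. Put $\lambda=\lambda_s$ and $\bar r=r+\lambda^{-1/2}$. All times below lie in this interval, and sums start after $s$.

The eigenvalues of $\Sigma_sV_{s'}$ are at least one and have product at most two. Hence
$$V_s\preceq V_t\preceq2V_s,\qquad\sum_t\|A_t\|_{\Sigma_s}^2\le1,\qquad\sum_t|\Sigma_tA_t|^2\le1/\lambda.\tag{4}$$
By (F1), $|\theta_t-\theta_*|\lesssim\lambda^{-1/2}$, $|\theta_t|\lesssim\bar r$ and $\sum_t(\xi_t-Z_t)^2\lesssim1$. So (F2) and Cauchy–Schwarz give
$$\Big|\sum_J\xi_tv_t\Big|\lesssim\Big(\sum_J|v_t|^2\Big)^{1/2}+\zeta.\tag{5}$$

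Put $\kappa=1+\lambda\bar r/\sqrt\Delta$ and $\omega=\Delta/(T\sqrt\lambda)$, and note that $\omega\ge\zeta$. Since $\bar r\sqrt\lambda\le2r\sqrt\mu$, the failure of (2) implies
$$\bar r^2\lambda^2\le4T,\qquad\omega\kappa\lambda\le2T^{-\varepsilon}.\tag{6}$$

**Step 2: a local-time bound.** This step is a discrete analogue of Tanaka's formula. Suppose that $z_{t+1}=z_t+\xi_tv_t+u_t$ for $s<t<s'$, where $z_t$ and $v_t$ are predictable. Suppose also that $|z_t|\lesssim1$, $|v_t|\le C|\Sigma_tA_t|$ and $\sum|u_t|\lesssim\lambda^{-1/2}$. We claim that
$$\sum_t\frac{|\xi_tv_t|^2}{|z_t|+|\xi_tv_t|+\zeta}\lesssim\lambda^{-1/2},\qquad\sum_t\frac{|v_t|^2}{|z_t|+|v_t|+\zeta}\lesssim\lambda^{-1/2}.\tag{7}$$

Let $\phi(z)=(|z|+\zeta)\log(1+|z|/\zeta)-|z|$. Then $|\nabla\phi(z)|=\log(1+|z|/\zeta)$ and $\nabla^2\phi(z)\succeq I/(|z|+\zeta)$. By Taylor's formula, half of the first sum is at most
$$\phi(z_{s'})-\phi(z_{s+1})+\sum_t\big[\phi(z_{t+1}-u_t)-\phi(z_{t+1})\big]-\sum_t\xi_t\nabla\phi(z_t)^{\mathrm T}v_t.$$
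We have $|\nabla\phi|\lesssim1$ on the relevant region, and $|z_{s'}-z_{s+1}|\lesssim\lambda^{-1/2}$ by (4) and (5). Applying (5) also to the last sum proves the first bound.

When $|\xi_t|\ge q$, the first summand in (7) is at least $q^2$ times the second. The second summand is predictable and at most $C/\lambda$. So A2 and (F3) give the second bound.

**Step 3: derivatives along the greedy update.** Let $F=\nabla(h^2/2)$, so that $F(\theta)=h(\theta)a(\theta)$. Its derivative is $B=aa^{\mathrm T}+h\nabla^2h$. The kernel of $\nabla^2h(\theta)$ is spanned by $\theta$, and $a(\theta)^{\mathrm T}\theta>0$. By compactness and homogeneity, $cI\preceq B\preceq CI$. In particular, $F$ is Lipschitz.

Let $p=\lceil1/\varepsilon\rceil$. For a matrix $S$ with $\|S\|\le1$, define
$$\Psi_0(\theta,S)=\theta,\qquad\Psi_{k+1}(\theta,S)=D\Psi_k(\theta,S)\,SF(\theta),$$
where $D$ differentiates in $\theta$. At $\theta=0$, assign $B$ and $D\Psi_k$ their values at some fixed unit vector. Each $\Psi_k$ is polynomial in $S$. In $\theta$, it is homogeneous of degree one and smooth away from $0$. For $k\le p$ we thus have $\|D\Psi_k\|\le C$ and
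$$|\Psi_k(\theta,S')-\Psi_k(\theta,S)|\le C\|S'-S\|\,|SF(\theta)|+C|(S'-S)F(\theta)|.\tag{8}$$
Induction on the identity $D\Psi_{k+1}=D\Psi_k\,SB+D^2\Psi_k[SF]$ also gives, for $\theta\ne0$,
$$\|D\Psi_k-(SB)^k\|\le C|\Psi_1|/|\Psi_0|.\tag{9}$$

Put $S_t=\lambda\Sigma_t$, and define the predictable vectors
$$z_t^k=\Psi_k(\theta_{t-1},S_t),\qquad v_t^k=D\Psi_k(\theta_{t-1},S_t)\Sigma_tA_t.$$
In every greedy step they satisfy
$$z_t^{k+1}=\lambda h(\theta_{t-1})\,v_t^k.\tag{10}$$

Let $u_t^k=z_{t+1}^k-z_t^k-\xi_tv_t^k$. We check that $\sum_t|u_t^k|\lesssim\lambda^{-1/2}$. For $k=0$, (1) gives $u_t^0=0$, so (7) holds for $k=0$.

For $k\ge1$, one part of $u_t^k$ is the Taylor remainder in $\theta$. By (3), it is at most $C\zeta$ plus $C$ times the first summand of (7) for $k=0$. These remainders therefore sum to $\lesssim\lambda^{-1/2}$.

The other part is $\Psi_k(\theta_t,S_{t+1})-\Psi_k(\theta_t,S_t)$. By (8) and the Sherman–Morrison formula, its norm is at most
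$$C\sqrt\lambda\,\|A_{t+1}\|_{\Sigma_s}^2\,\|F(\theta_t)\|_{\Sigma_s}.$$
By (4), some greedy step $t_0$ has $\|A_{t_0}\|^2_{\Sigma_s}\lesssim1/T$. Comparing $F(\theta_t)$ with $F(\theta_{t_0-1})=h(\theta_{t_0-1})A_{t_0}$ and using (6), we get
$$\|F(\theta_t)\|_{\Sigma_s}\lesssim\bar r/\sqrt T+1/\lambda\lesssim1/\lambda.$$
By (4), this part also sums to $\lesssim\lambda^{-1/2}$. Hence (7) holds for every $k\le p$.

**Step 4: one typical cycle.** A *cycle* is an exploration step together with the greedy steps that follow it. Cycles in our interval have length of order $\Delta$.

For an exploration step $t$, let $w$ be a unit eigenvector of $\Sigma_{t-1}B(\theta_{t-1})$ for its largest eigenvalue. It is determined before $A_t$ is drawn. Call the cycle *active* if $|w^{\mathrm T}A_t|\ge q$. By A1 and (F3), applied to the successive exploration draws, $(s,s')$ contains $\gtrsim T/\Delta$ active cycles. By averaging, one of them, $J$, satisfies
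$$\sum_{t\in J}\Big(|u_t^k|+\frac{|v_t^k|^2}{|z_t^k|+|v_t^k|+\zeta}\Big)\lesssim\omega\qquad\text{for all }k\le p.$$

Let $j$ be its exploration step. Put $y_k=|z_j^k|$ and $\sigma_k=(\sum_J|v_t^k|^2)^{1/2}$. By (5), $|z_t^k-z_j^k|\lesssim\sigma_k+\omega$ for $t\in J$. The last display then gives $\sigma_k^2\lesssim\omega(y_k+\sigma_k+\omega)$. Together with (6), this shows that for large $T$,
$$\sigma_k\ge c/\lambda\quad\Longrightarrow\quad y_k\gtrsim T^\varepsilon\kappa\sigma_k.\tag{11}$$
Also, some greedy step of $J$ has $|v_t^k|\le C\sigma_k/\sqrt\Delta$. Using (10) at that step gives, for $k<p$,
$$y_{k+1}\lesssim\kappa\sigma_k+\sigma_{k+1}+\omega.\tag{12}$$

**Step 5: the contradiction.** Put $B=B(\theta_{j-1})$ and write $S_{j-1}Bw=\nu w$. Since $\|S_{j-1}\|\ge1/2$, we have $\nu\ge c$. Moreover,
$$w^{\mathrm T}B(S_{j-1}B)^kS_{j-1}A_j=\nu^{k+1}w^{\mathrm T}A_j.$$
By (F4), $\|S_j-S_{j-1}\|\le1/\lambda\to0$. As the cycle is active, it follows that
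$$|(S_jB)^k\Sigma_jA_j|\ge c/\lambda\qquad(k\le p).\tag{13}$$

In particular $\sigma_0\ge c/\lambda$, so $y_0\gtrsim T^\varepsilon\kappa\sigma_0>0$ by (11). Since $\sigma_1\le C\sigma_0$, (12) gives $y_1\lesssim\kappa\sigma_0$. Thus $y_1/y_0\to0$. Now (9) and (13) show that $\sigma_k\ge|v_j^k|\ge c/\lambda$ for every $k\le p$.

We may therefore use (11) for every $k\le p$. Combining it with (12) gives $\sigma_{k+1}\lesssim T^{-\varepsilon}\sigma_k$. Hence
$$c/\lambda\le\sigma_p\lesssim T^{-1}\sigma_0\le T^{-1}\lambda^{-1/2}.$$
For large $T$ this contradicts $\lambda\le T+1$. ∎

### A.2 A Reduction for the Lower Bounds

Averaging over two opposite unit parameters shows that each exploration step costs at least $\rho_0$. Hence
$$\mathcal R(T)\ge\rho_0f_T.\tag{14}$$

From now on, $r\in(0,1]$ is a deterministic scale. We use two priors, and all eigenvectors are chosen measurably.

Under $\mathbb P$, $\theta_*\sim N(0,I)$, and the posterior is $N(\theta_t,\Sigma_t)$. Given $\mathcal F_{t-1}$, the residual $\xi_t$ is centered Gaussian with variance in $[1,2]$. The increment $\theta_t-\theta_{t-1}$ has conditional covariance $\Sigma_{t-1}-\Sigma_t$.

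Under $\mathbb Q$, $\theta_*\sim N(0,(1+r^{-2})^{-1}I)$. The posterior is Gaussian with precision $V_t+r^{-2}I$. Its mean $m_t$ is a martingale, and
$$\theta_t=m_t+r^{-2}\Sigma_tm_t,\qquad\mathbb E_{\mathbb Q}\sup_t|m_t|^2\le4dr^2.\tag{15}$$

**Lemma A.1** *Suppose that $\mathbb Q(\lambda_T\le K/r^2)\ge p>0$. If $r$ and $1/(Tr^2)$ are small enough, then $\mathcal R(T)\ge cTr$. The thresholds and $c$ depend only on $K,p,d,\rho_0$.*

*Proof.* Let $w$ be a unit eigenvector for $\lambda_T$, and let $\bar A$ be the average action. On the given event, $|w^{\mathrm T}\bar A|^2\le\lambda_T/T\le\rho_0^2/4$. Write $\theta_*=yw+\theta^\perp$ with $\theta^\perp\perp w$. Then
$$L(T)/T=h(\theta_*)-\theta_*^{\mathrm T}\bar A\ge\rho_0|y|/2-|\theta^\perp|.$$

Choose $R$ so that $\mathbb Q(|\theta^\perp|>Rr)\le p/2$. Given $\mathcal F_T$ and $\theta^\perp$, the variable $y$ is Gaussian, with variance at least $r^2/(K+1)$ on the event. So $|y|\ge4Rr/\rho_0$ has conditional probability bounded below. Hence $\mathbb Q(L(T)\ge RTr)\ge c$. The claim follows because $L(T)\ge0$ and $\mathbb Q(|\theta_*|>1)\le dr^2$. ∎

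### A.3 Proofs of Theorems 2.3 and 3.1

Here $\mathbb A$ is the unit ball. If $(\mu,w)$ and $(\mu',w')$ are smallest eigenpairs of $W$ and $W+aa^{\mathrm T}$, the variational principle gives
$$(w'^{\mathrm T}a)^2\le\mu'-\mu\le(w^{\mathrm T}a)^2.\tag{16}$$
Let $\Phi$ be the standard normal distribution function.

**Lemma A.2** *For every $\delta>0$ there is $\eta=\eta(d,\delta)\in(0,1)$ with the following property. Let $T\ge2$ and $\tau<T$, and suppose that step $\tau+1$ is greedy. Put $\lambda=\lambda_\tau$ and $x=|w^{\mathrm T}\theta_\tau|$, where $w$ is a unit eigenvector for $\lambda_{\tau+1}$. Let $k=f_T-f_\tau$. If $\rho>0$ satisfies*
$$\max\Big\{\frac{k+1}\lambda,\ \frac{kT}{\rho^2\lambda^3},\ \frac{\log T}{\rho^2\lambda^2}\Big\}\le\eta,$$
*then the event $E=\{\lambda_T>11\lambda,\ \min_{\tau\le t\le T}|\theta_t|\ge\rho\}$ satisfies*
$$\mathbb P(E\mid\mathcal F_\tau)\le\Phi(1.1\,x\sqrt\lambda+1)+\delta.$$

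*Proof.* Condition on $\mathcal F_\tau$. Sums and $\ell^2$ norms run over $\tau<t\le T$. Call a quantity *negligible* if its product with $\sqrt\lambda\,\mathbf 1_E$ tends to zero in probability as $\eta\to0$, uniformly in everything but $d$.

Let $W_t$ be $V_t$ with the exploration steps after $\tau$ removed, so that $0\preceq V_t-W_t\preceq kI$. Let $(\mu_t,w_t)$ be its smallest eigenpair, with $w_{\tau+1}=w$ and with $w_t$ unchanged in exploration steps. Put $x_t=w_t^{\mathrm T}\theta_{t-1}$ and $c_t=w_t^{\mathrm T}\Sigma_tA_t$. Greedy actions are parallel to the estimate, so (1) and (16) give
$$|x_{t+1}|\le|x_t+c_t\xi_t|.\tag{17}$$

Write $c_t=g_t+e_t$, where $g_t=w_t^{\mathrm T}A_t/\mu_t$ in greedy steps and $g_t=0$ otherwise. On $E$ we have $|g_t|\le|x_t|/(\lambda\rho)$. In exploration steps, $|e_t|\le1/\lambda$. In greedy steps, the identity
$$w_t^{\mathrm T}A_t=\mu_tc_t+w_t^{\mathrm T}(V_t-W_t)\Sigma_tA_t$$
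gives $|e_t|\le k|\Sigma_tA_t|/\lambda$. Since $\sum|\Sigma_tA_t|^2\le\operatorname{tr}\Sigma_\tau\le d/\lambda$,
$$\|e\|_2^2\le(d+1)k/\lambda^2.\tag{18}$$

*Growth of the eigenvalue requires variance.* On $E$ we have $\mu_T>10\lambda$, so
$$\sum_t\frac{\mu_t-\mu_{t-1}}{\mu_{t-1}^2}\ge\frac1\lambda-\frac1{\mu_T}\ge\frac{0.9}\lambda.$$
If $t$ and $t-1>\tau$ are both greedy, then (16) gives
$$\frac{\sqrt{\mu_t-\mu_{t-1}}}{\mu_{t-1}}\le|g_{t-1}|+\frac{2|\theta_{t-1}-\theta_{t-2}|}{\lambda\rho}.$$
At most $k+1$ other terms of the sum are nonzero, and each is at most $\lambda^{-2}$. Also $\mathbb E\sum|\theta_t-\theta_{t-1}|^2\le d/\lambda$. So on $E$, $\|g\|_2\ge\sqrt{0.9/\lambda}$ up to a negligible error.

*A martingale that is bounded below.* Put
$$\zeta=\sqrt{\eta/\lambda}\,\min\{1,\lambda^2\rho^2/T\},\qquad\phi(y)=\sqrt{y^2+\zeta^2}.$$
Except with probability $2T\exp(-\lambda^2\rho^2/64)$, which tends to zero with $\eta$, we have $|\xi_t|\le\lambda\rho/4$ for all $t$. In that case, on $E$,
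$$\phi(x_t+c_t\xi_t)-\phi(x_t)-\phi'(x_t)c_t\xi_t\le8\xi_t^2\Big(\frac\zeta{\lambda^2\rho^2}+\frac{e_t^2}\zeta\Big).\tag{19}$$
Indeed, if $|c_t\xi_t|\le\phi(x_t)/2$, then $\phi''\le8\zeta/\phi(x_t)^2$ along the increment. Otherwise $|g_t\xi_t|\le|x_t|/4$ forces $|c_t|\le2|e_t|$, and we use $\phi''\le1/\zeta$.

By (18) and the hypothesis, the right sides of (19) have expected sum at most $C\sqrt{\eta/\lambda}$. Define the martingale $X_t=\sum_{\tau<i\le t}\phi'(x_i)c_i\xi_i$. Summing (19), and using (17) and $\phi\ge0$, shows that on $E$ we have $\min_tX_t\ge-x$ up to a negligible error.

Furthermore, $(1-|\phi'(x_t)|)|g_t|\le\zeta/(\lambda\rho)$ on $E$, and $T\zeta^2/(\lambda\rho)^2\le\eta/\lambda$. With (18), the coefficients of $X$ therefore have $\ell^2$ norm at least $\sqrt{0.9/\lambda}$ on $E$, up to a negligible error.

Put $v=1/(1.21\lambda)<0.9/\lambda$. For small $\eta$, outside a set of probability $\delta$, the event $E$ implies that the conditional variances of the increments of $X$ sum to at least $v$ and that $\min_tX_t\ge-x-\sqrt v$.

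*Conclusion.* Stop $X$ when its accumulated conditional variance reaches $v$, shrinking the last coefficient so that the total is exactly $v$. If $v$ is not reached by time $T$, add an independent Gaussian term with the missing variance. All coefficients are predictable, so the resulting variable $X^*$ has law $N(0,v)$, as its characteristic function shows.

When $v$ is reached, $X^*$ is a convex combination of two consecutive values of $X$. Hence $\mathbb P(E\mid\mathcal F_\tau)\le\mathbb P(X^*\ge-x-\sqrt v\mid\mathcal F_\tau)+\delta$, which is the claim. ∎

*Proof of the theorems.* By (14), we may assume $n\le T^{3/5}$ in Theorem 2.3 and $f_T\le T^{2/3}$ in Theorem 3.1. Take, respectively,
$$r=\varepsilon(nT)^{-1/4}\qquad\text{and}\qquad r=T^{-1/3},$$
where the constant $\varepsilon\in(0,1)$ is chosen last. In both cases $f_T\le r^{-2}$, $r^2\log T\to0$ and $Tr^2\to\infty$. By Lemma A.1, it suffices to prove $\mathbb Q(\lambda_T\le C/r^2)\ge c$.

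Put $R=\sqrt{20d}$. Choose $K\ge5R$ such that
$$p(u):=\Phi(-0.88u-1)-e^{-(0.9u)^2/2}>0\qquad\text{for all }u\ge K.$$

**Step 1: the signal is detected by time $O(r^{-2})$.** Let $t_1=\lceil M/r^2\rceil$. We claim that for a large constant $M$,
$$\mathbb Q(\|\theta_*\|_{V_{t_1}}\ge K+2R)\ge3/4.\tag{20}$$
Put $H=\sum_{t\le t_1}(\theta_*^{\mathrm T}A_t)^2$. Let $\mathbb Q_0$ have the same prior as $\mathbb Q$, but payoffs that are pure noise. The likelihood ratio $\Lambda$ of $\mathbb Q$ to $\mathbb Q_0$, for the parameter and the first $t_1$ steps, satisfies $\mathbb E_{\mathbb Q_0}[\Lambda^2e^{-H}]=1$. By Cauchy–Schwarz,
$$\mathbb Q(H\le b)\le e^{b/2}\,\mathbb Q_0(H\le b)^{1/2}.$$
Under $\mathbb Q_0$, the parameter is independent of $\sum_{t\le t_1}A_tA_t^{\mathrm T}$, and this matrix has an eigenvalue of at least $(M-1)/(dr^2)$. So for fixed $b$, the right side tends to zero uniformly as $M\to\infty$. This proves (20). We take $T>10t_1$.

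**Step 2: a starting time for Lemma A.2.** Define a stopping time $\tau$ in two cases.

- (a) If $\lambda_{t_1}<r^{-2}$, let $\tau$ be the first $t>t_1$ such that $\lambda_t\ge r^{-2}$ and step $t+1$ is greedy. Then $\lambda_{\tau\wedge T}\le r^{-2}+1+f_T\le3r^{-2}$.
- (b) Otherwise, let $\tau$ be the first $t\ge t_1$ such that step $t+1$ is greedy and $|w^{\mathrm T}A_{t+1}|\le0.8$, where $w$ is the eigenvector for $\lambda_{t+1}$. Then $\tau<10t_1$. If not, (16) would give $\lambda_{10t_1}\ge1+0.64\cdot8t_1$, whereas the trace gives $\lambda_{10t_1}\le1+5t_1$.

If $\tau\ge T$, then $\lambda_T\le3r^{-2}$ already. Otherwise put $S=V_{\tau\wedge10t_1}$ and $u=\|\theta_\tau\|_S$. Then
$$V_{t_1}\preceq S\preceq V_\tau,\qquad\|S\|\le11t_1,\qquad r^{-2}\le\lambda_\tau\le11t_1.$$
Call the state at $\tau$ *good* if $|\theta_\tau|\le2Rr$ and $u\ge K$.

By (15) and Markov's inequality, with $\mathbb Q$-probability at least $3/4$ we have both $\sup_t|m_t|\le Rr$ and $\|m_{\tau\wedge T}-\theta_*\|_{V_{\tau\wedge T}}\le R$. If $\tau<T$, these bounds and (15) give $|\theta_\tau|\le2Rr$ and $\|\theta_\tau-\theta_*\|_{V_\tau}\le2R$. Combining this with (20), with $\mathbb Q$-probability at least $1/2$ either $\tau\ge T$ or the state is good.

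**Step 3: from a good state, learning stalls with constant probability.** In a good state, $K\le u\le10R\sqrt M$. The quantity $x$ of Lemma A.2 satisfies $x\sqrt{\lambda_\tau}\le0.8u$. In case (a), this holds because $x\sqrt{\lambda_\tau}\le2\sqrt3R\le0.8K$. In case (b), it holds because $x\le0.8|\theta_\tau|$ and $S=V_\tau$.

Under $\mathbb P$, the process $\theta_\tau^{\mathrm T}S\theta_t/u$, for $t\ge\tau$, is a martingale starting at $u$. Its increments are conditionally Gaussian with total variance at most one, and it is bounded above by $\sqrt{11t_1}\,|\theta_t|$. Put $\rho=K/(10\sqrt{11t_1})\ge cr$. The exponential maximal inequality gives
$$\mathbb P\Big(\min_{\tau\le t\le T}|\theta_t|<\rho\ \Big|\ \mathcal F_\tau\Big)\le e^{-(0.9u)^2/2}.$$

Let $2\delta$ be the minimum of $p$ on $[K,10R\sqrt M]$. We check the hypothesis of Lemma A.2 for this $\delta$. Its first and third ratios tend to zero as $T\to\infty$. In Theorem 2.3, the second ratio is at most $C\varepsilon^4$, and we now fix $\varepsilon$ small enough. In Theorem 3.1, $k=0$. Therefore
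$$\mathbb P(\lambda_T\le121t_1\mid\mathcal F_\tau)\ge p(u)-\delta\ge\delta.$$

It remains to pass to $\mathbb Q$. Given $\mathcal F_\tau$, its density with respect to $\mathbb P$ is at least $\exp(-|\theta_*|^2/(2r^2))$. In a good state, $\mathbb E_{\mathbb P}[|\theta_*|^2\mid\mathcal F_\tau]\le(4R^2+d)r^2$. So the density is bounded below by a constant outside a set of conditional $\mathbb P$-probability $\delta/2$. Thus $\mathbb Q(\lambda_T\le121t_1\mid\mathcal F_\tau)\ge c$ in every good state. Together with Step 2, this completes the proof. ∎

### A.4 Proof of Theorem 2.5

Put $r=T^{-1/3}$. By (14), we may assume $f_T\le r^{-2}$. By Lemma A.1, it again suffices to show $\mathbb Q(\lambda_T\le C/r^2)\ge c$. All probabilities below refer to $\mathbb Q$.

Let $N$ be the number of vertices, and let $n_b(t)$ count the greedy plays of vertex $b$ up to time $t$. Let $G(M,\delta)$ be the event that both of the following hold:

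- the numbers $b^{\mathrm T}\theta_*$, over the vertices $b$, are more than $2\delta r$ from zero and from each other;
- $|b^{\mathrm T}(\theta_t-\theta_*)|\le\delta r$ for every vertex $b$ and every $t\le T$ with $n_b(t)\ge M/r^2$.

**Step 1: this event is likely.** We show that $\mathbb Q(G(M,\delta))$ can be made arbitrarily close to one, uniformly in $T$ and the schedule, by taking $\delta$ small and then $M$ large. The first condition holds with probability $1-O(\delta)$.

When $n_b$ first reaches $M/r^2$, the posterior variance of $b^{\mathrm T}\theta_*$ is at most $r^2/M$. By Doob's inequality, the supremum of $|b^{\mathrm T}(m_t-\theta_*)|$ from then on has second moment at most $9r^2/M$. By (15), it remains to show that $\sup_tn_b(t)|\Sigma_tb|$ is bounded in probability.

We use the following theorem of Stewart (1989). For fixed vectors $u_1,\dots,u_l$ spanning $\mathbb R^d$, the quantities
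$$\beta_j\Big|\Big(\sum_i\beta_iu_iu_i^{\mathrm T}\Big)^{-1}u_j\Big|$$
are bounded uniformly over all positive weights $\beta_i$. By continuity, the bound extends to nonnegative weights for which the inverse exists.

Write $V_t=C_t+\sum_bn_b(t)bb^{\mathrm T}$, where $C_t$ is the identity plus the exploration terms. By A1 and the strong law of large numbers, with probability as close to one as we like, all the $C_t$ have condition number at most some constant. The matrices of trace one with this property form a compact subset of the open positive definite cone. This subset lies in the convex hull of finitely many positive definite matrices, and hence in the cone generated by finitely many fixed matrices $u_iu_i^{\mathrm T}$. Stewart's theorem, applied to these $u_i$ and the vertices, gives the required bound.

**Step 2: one vertex dominates at some scale.** Fix $M_0\ge1$ and $\delta_0$ with $\mathbb Q(G(M_0,\delta_0))\ge0.9$. We choose constants $M_1<\dots<M_{10N}$ recursively and put $k_j=\lceil M_j/r^2\rceil$. We require $M_j>4(N+2)M_{j-1}$, and one further condition stated in Step 3. For large $T$, all $k_j\le T$.

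Call a greedy step $t$ *settled* if its vertex $b$ has $n_b(t-1)\ge k_0$. On $G(M_0,\delta_0)$, the vertex of a settled step has $b^{\mathrm T}\theta_*>2\delta_0r$, because $b^{\mathrm T}\theta_{t-1}\ge0$. On the same event, whenever the vertex changes from one settled step to the next, its true mean increases. So there are at most $N-1$ such changes.

By averaging, there is a deterministic $j\in\{1,\dots,10N\}$ such that, with probability at least $0.8$, the event $G(M_0,\delta_0)$ holds and all settled steps in $(k_{j-1},k_j]$ use one vertex. There are at most $Nk_0$ unsettled greedy steps and at most $k_0$ exploration steps. So with probability at least $0.8$, the vertex $a$ maximizing $n_a(k_j)$ satisfies
$$n_a(k_j)\ge k_j-(N+2)k_{j-1}>k_j/2,\qquad a^{\mathrm T}\theta_*>2\delta_0r.\tag{21}$$

**Step 3: this vertex is optimal with constant probability.** Condition on $\mathcal F_{k_j}$ and on $y=a^{\mathrm T}\theta_*$. Let $\bar m$ be the conditional mean of $\theta_*$. With probability at least $1/2$, (21) holds and $|\bar m|\le2\sqrt d\,r$.

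In that case $2\delta_0r<y\le2\sqrt d\,r$, and $\theta_*$ is conditionally Gaussian on the hyperplane $\{a^{\mathrm T}\theta=y\}$. Its precision is the restriction of $V_{k_j}+r^{-2}I$ to $a^\perp$, whose eigenvalues lie between $r^{-2}$ and $(N+4)k_{j-1}$.

The cone of parameters for which $a$ is optimal meets this hyperplane in $y$ times a fixed $(d-1)$-dimensional convex body. After rescaling by $r$, the conditional density is bounded below on that intersection. Therefore
$$\mathbb Q\big(\text{(21) holds and }a\text{ is optimal}\big)\ge2p_j,$$
where $p_j>0$ depends on $M_{j-1}$ but not on $M_j$. Our remaining condition on $M_j$ is that $\mathbb Q(G(M_j/2,\delta_j))\ge1-p_j$ for some $\delta_j>0$. Step 1 allows this.

With probability at least $p_j$, then, (21) holds, $a$ is optimal, and $G(M_j/2,\delta_j)$ occurs. On this event, any other vertex $b$ with $n_b(t)\ge k_j$ has $b^{\mathrm T}\theta_t<a^{\mathrm T}\theta_t$, so it is not the greedy choice. Hence $n_b(T)\le k_j$ for all $b\ne a$. Testing $V_T$ on a unit vector orthogonal to $a$ gives
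$$\lambda_T\le1+f_T+Nk_j\le C/r^2.$$
Since $j$ takes only finitely many values, the constants do not depend on $T$ or on the schedule. ∎
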